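# MINIMAX ESTIMATION OF A BOUNDED MEAN WHEN ONLY MOMENTS OF THE ERROR ARE KNOWN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A single observation $Y=\vartheta+X$ is used to estimate $\vartheta\in[-s,s]$ under squared error loss. The distribution of the error $X$ is known only to lie in a family $\mathbf K$. Write $r(s,\mathbf K)$ for the minimax risk. For standard normal errors, Bickel (1981) and Levit (1980) showed that

$$r(s,\mathbf K)=1-\pi^2/s^2+o(s^{-2}).\tag{1}$$

Melkman and Ritov (1987) extended (1) to families with mean zero, variance at most one and a bounded moment of order $2+\gamma$, provided the variance approaches one along members with bounded fourth moments. They also showed that over all errors with mean zero and variance one, a linear rule is minimax, with risk $s^2/(1+s^2)$. The constant $\pi^2$ then drops to $1$. This leaves open how far the remainder in (1) can be reduced, and what lies between the two constants.

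We address both questions through the family

$$\mathbf K_\mu=\{K:\ EX=0,\ EX^2=1,\ EX^4\le\mu\},\qquad \mu>1 .$$

For every $\mu$ we find the exact minimax risk, a minimax estimator and a least favorable prior when $s$ belongs to a certain infinite arithmetic progression $s_1<s_2<\cdots$. The linear solution of Melkman and Ritov is the case $s=s_1$. For other $s>s_1$ the risk is not determined exactly, but it is bracketed closely enough to give, for fixed $\mu$ and $s\to\infty$,

$$r(s,\mathbf K_\mu)=1-\frac{\pi^2}{s^2}+2\pi^2\sqrt{\mu-1}\,\frac{\log s}{s^3}+O(s^{-3}).\tag{2}$$

The logarithmic loss is the cost of not knowing the skewness. It already occurs for a family of two distributions, and it can be avoided if the third moment is given.

If $\mu$ varies with $s$, then (1) holds for $\mathbf K_\mu$ exactly when $\mu=o(s^2)$. When $\mu\sim s^2/n^2$ for an integer $n$, the constant $\pi^2$ is replaced by an algebraic number obtained from the $n$th Mandelbrot polynomial. Finally, for the largest families admitted by Melkman and Ritov, with a moment bound greater than one, the remainder in (1) has exact order $s^{-2-\gamma}$ if $\gamma<1$ and $s^{-3}\log s$ if $\gamma\ge1$.

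For normal errors, explicit solutions are available for small $s$ [Casella and Strawderman (1981)], and longer intervals are treated numerically [Donoho, Liu and MacGibbon (1990), Montiel Olea and Zubova (2026)]. Second-order expansions in other models appear in Johnstone and MacGibbon (1992) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). Least favorable two-point laws for a nonparametric mean go back to Hodges and Lehmann (1950), where the minimax rule is affine. Van Parys and Zwart (2026) obtain sharp results over moment classes for a different problem, that of deviation probabilities with an unrestricted mean.

Our lower bound chains together the two-point errors used in Proposition 6 of Melkman and Ritov (1987). Our upper bound uses polynomial majorants, a classical device in moment problems [Karlin and Studden (1966)]. The main work is to construct one estimator that has such a majorant at every $\vartheta$.

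*Key words and phrases.* Minimax, bounded mean, kurtosis, least favorable distribution, quadratic iteration.

**2. Main results.** Let $R(\delta,\vartheta,K)=\int[\delta(\vartheta+x)-\vartheta]^2K(dx)$, so that

$$r(s,\mathbf K)=\inf_\delta\ \sup\{R(\delta,\vartheta,K):|\vartheta|\le s,\ K\in\mathbf K\}.$$

This is nondecreasing in $s$ and in $\mathbf K$. We write estimators as $\delta(y)=y-\psi(y)$. If $\mathbf K$ is closed under reflection, odd estimators suffice, because by convexity $[\delta(y)-\delta(-y)]/2$ has no larger maximum risk than $\delta$.

For $\lambda>0$ let $T_\lambda$ be the distribution with mean zero on $\{-\lambda,1/\lambda\}$. It has variance one and fourth moment $1+(\lambda-1/\lambda)^2$, and its reflection is $T_{1/\lambda}$. With $u=\psi(\vartheta+1/\lambda)$ and $v=\psi(\vartheta-\lambda)$, expanding the square gives

$$(\lambda+1/\lambda)\,[1-R(\delta,\vartheta,T_\lambda)]=(2u-\lambda u^2)-(2v+v^2/\lambda).\tag{3}$$

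Fix $\mu>1$ and define $L>1$, $\kappa$, $H$ and $s_n$ by

$$\kappa=L-1/L=\sqrt{\mu-1},\qquad H=L+1/L=\sqrt{\mu+3},\qquad s_n=nH-1/L .$$

Thus $T_L$ and $T_{1/L}$ have fourth moment $\mu$. Put

$$F(z)=2z-Lz^2,\qquad G(z)=2z+z^2/L .$$

The function $F$ increases up to its maximum $F(1/L)=1/L$. We write $F^{-1}(t)=(1-\sqrt{1-Lt})/L$. For $n\ge1$, let $g_n$ be the number $g>0$ for which

$$F(z_k)=gH+G(z_{k-1}),\quad 1\le k\le n,\qquad 0=z_0<z_1<\dots<z_n=1/L\tag{4}$$

has a solution.

There is exactly one such $g$. Indeed, let $z_0(g)=0$ and $z_k(g)=F^{-1}(\min\{1/L,\ gH+G(z_{k-1}(g))\})$. These functions are continuous, nondecreasing and zero at $g=0$. Hence exactly one $g>0$ satisfies $gH+G(z_{n-1}(g))=1/L$. For this $g$ no earlier $z_k$ equals $1/L$, because $G(1/L)>1/L$. The $z_k$ increase strictly because $G\ge F$.

PROPOSITION 1. *If $\mathbf K$ contains $T_L$ and $T_{1/L}$ and $s\ge s_n$, then $r(s,\mathbf K)\ge1-g_n$.*

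PROOF. We may take $\mathbf K=\{T_L,T_{1/L}\}$ and $\delta$ odd, so that $\psi(0)=z_0$. Suppose that $R(\delta,s_k,T_L)<1-g_n$ for $k=1,\dots,n$. By (3),

$$F(\psi(kH))>g_nH+G(\psi((k-1)H)).$$

If $\psi((k-1)H)\ge z_{k-1}$, this gives $F(\psi(kH))>F(z_k)$ and hence $\psi(kH)>z_k$. By induction $F(\psi(nH))>F(z_n)=\max F$, which is impossible. □

We now construct an estimator $\delta_n$ that attains this bound. Let $\delta_1(y)=L^2y/(1+L^2)$. For $n\ge2$ define $\varphi:[0,nH]\to[0,1/L]$ recursively by

$$F(\varphi(y))=\begin{cases}g_ny,&0\le y\le H,\\ g_nH+G(\varphi(y-H)),&H\le y\le nH.\end{cases}\tag{5}$$

By (4), $\varphi$ is well defined, continuous and increasing, and $\varphi(kH)=z_k$. Let $\psi=\varphi$ on $[0,(n-1)H]$. On $[(n-1)H,nH]$, let $\psi$ be the quadratic that has the value and slope of $\varphi$ at the left end and the value $1/L$ at the right end. Finally, let $\delta_n$ be the odd function with

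$$\delta_n(y)=y-\psi(y)\quad(0\le y\le nH),\qquad \delta_n(y)=s_n\quad(y\ge nH).$$

THEOREM 2. *Let $\mu>1$, $n\ge1$ and $\{T_L,T_{1/L}\}\subset\mathbf K\subset\mathbf K_\mu$. Then $\delta_n$ is minimax for $s=s_n$, and*

$$r(s_n,\mathbf K)=1-g_n .$$

*If $\mu\ge3$, the same holds when $EX^2=1$ is relaxed to $EX^2\le1$ in the definition of $\mathbf K_\mu$.*

REMARK. A least favorable prior gives mass $p_k$ to each of the pairs $(s_k,T_L)$ and $(-s_k,T_{1/L})$, $1\le k\le n$, where $p_{k+1}/p_k=(1-Lz_k)/(1+z_k/L)$. Indeed, its posterior mean at $y=kH$ is $kH-z_k=\delta_n(kH)$, and $\delta_n$ has risk $1-g_n$ at each pair. As an example, $\mu=3$ and $n=2$ give $s\approx4.38$ and minimax risk $0.904$. The best linear rule has maximum risk $0.950$, while $1-\pi^2/s^2\approx0.486$.

PROOF. Only the upper bound remains. For $n=1$ we have $s_1=L$ and $g_1=1/(1+L^2)$, and the risk of $\delta_1$ is at most $(\vartheta^2+L^4)/(1+L^2)^2\le1-g_1$.

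For $n\ge2$ we use two lemmas, proved in the Appendix. Call $(\vartheta,\lambda)$ a *test pair* if either

$$\lambda=L\ \text{ and }\ L\le\vartheta\le s_n,\qquad\text{or}\qquad 1\le\lambda\le L\ \text{ and }\ 0\le\vartheta\le\lambda .$$

LEMMA 3. *On $[-nH,nH]$ the function $\psi$ has a continuous, even, convex derivative, with $0<\psi'\le2/(1+L^2)$. Consequently $\delta_n$ is nondecreasing on the line and concave on $[0,\infty)$. Moreover, $R(\delta_n,\vartheta,T_\lambda)\le1-g_n$ for every test pair.*

LEMMA 4. *For each $\vartheta\in[0,s_n]$ there are a test pair $(\vartheta,\lambda)$ and a polynomial $P(x)=\alpha_0+\alpha_1x+\alpha_2x^2+\alpha_4x^4$ such that*

$$[\delta_n(\vartheta+x)-\vartheta]^2\le P(x)\quad\text{for all real }x,$$

*with equality at $-\lambda$ and $1/\lambda$. Here $\alpha_4\ge0$, and $\alpha_4=0$ if $\lambda<L$. If $\mu\ge3$, then also $\alpha_2\ge0$.*

For $\vartheta\ge0$ and any $K$ allowed in the theorem, the lemmas give

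$$R(\delta_n,\vartheta,K)\le\alpha_0+\alpha_2+\alpha_4\mu=\int P\,dT_\lambda=R(\delta_n,\vartheta,T_\lambda)\le1-g_n .$$

The case $\vartheta<0$ follows by reflection. □

The exact solution yields an approximation that is uniform in the moment bound.

THEOREM 5. *For all $\mu>1$, $s\ge L$ and $\mathbf K$ as in Theorem 2,*

$$\frac{\pi}{\sqrt{1-r(s,\mathbf K)}}=s+\kappa\log\frac sL+O(L),\tag{6}$$

*with an absolute implied constant. In particular, (2) holds for each such family when $\mu$ is fixed. If $\mu=\mu(s)>1$, then $s^2[1-r(s,\mathbf K_\mu)]\to\pi^2$ if and only if $\mu=o(s^2)$.*

PROOF. We show in the Appendix that, uniformly in $n$ and $L$,

$$\pi/\sqrt{g_n}=nH+\kappa\log n+O(H).\tag{7}$$

Choose $n$ with $s_n\le s<s_{n+1}$. Then $g_{n+1}\le1-r(s,\mathbf K)\le g_n$. Also $H<2L$, $nH=s+O(L)$ and $n\le s/L\le2(n+1)$. This proves (6), and (2) follows by expanding.

If $\mu=o(s^2)$, then $L=o(s)$ and the right side of (6) is $s+o(s)$. Otherwise, for every sufficiently small $t>0$ we have $L\ge ts$ along a sequence $s\to\infty$. Apply (6) with $L=ts$ and use monotonicity in $\mu$. Along this sequence the left side of (6) is at least $s[1+t\log(1/t)-Ct-o(1)]$, and $t\log(1/t)>Ct$ for small $t$. □

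To describe the case where $\mu$ is of order $s^2$, let $\Pi_1(c)=c$ and $\Pi_{k+1}(c)=\Pi_k(c)^2+c$ be the Mandelbrot polynomials. Let $c_n$ be the positive root of $\Pi_n(c)=1/2$.

PROPOSITION 6. *Fix an integer $n\ge1$. If $s\to\infty$ and $\mu/s^2\to1/n^2$, then*

$$s^2[1-r(s,\mathbf K_\mu)]\to C_n=n^2(4c_n-1).$$

*Here $C_1=1$, $C_2=8\sqrt3-12$ and $C_3\approx2.54$. As $n\to\infty$, $\pi/\sqrt{C_n}=1+(\log n+O(1))/n$, so $C_n\to\pi^2$.*

PROOF. With $w_k=(1-Lz_k)/2$, the system (4) becomes

$$w_{k-1}=w_k^2+\tfrac14\left[1+(1+L^2)g_n+z_{k-1}^2\right],\qquad w_n=0,\quad w_0=\tfrac12 .$$

Since $0\le z_{k-1}^2\le L^{-2}$, comparison with the iteration $w\mapsto w^2+c$ gives

$$0\le4c_n-1-(1+L^2)g_n\le L^{-2}.$$

Now regard $s_n$ and $g_n$ as functions of $L$, and choose $L'>1$ with $s_n(L')=s$. By Theorem 2 and monotonicity in $s$ and $\mu$, the quantity $1-r(s,\mathbf K_\mu)$ lies between $g_n(L)$ and $g_n(L')$. Since $L\sim L'\sim s/n$, the limit follows. The last assertion follows from (6). □

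The passage from $1$ to $\pi^2$ is thus a statistical counterpart of Boll's observation, proved by Klebanoff (2001), that the orbit of $0$ under $w\mapsto w^2+\frac14+\varepsilon$ takes about $\pi/\sqrt\varepsilon$ steps to escape.

We end with other moment assumptions. For $\gamma>0$ and $\nu>1$ let

$$\mathbf K(\gamma,\nu)=\{K:\ EX=0,\ EX^2\le1,\ E|X|^{2+\gamma}\le\nu\}.$$

This is the largest family covered by Melkman and Ritov (1987) for the given exponent and bound. The next two results are proved in the Appendix.

THEOREM 7. *For fixed $\gamma>0$ and $\nu>1$, as $s\to\infty$,*

$$r(s,\mathbf K(\gamma,\nu))-\Big(1-\frac{\pi^2}{s^2}\Big)\asymp\begin{cases}s^{-2-\gamma},&\gamma<1,\\ s^{-3}\log s,&\gamma\ge1,\end{cases}$$

*where $\asymp$ means that the ratio of the two sides lies between positive constants.*

PROPOSITION 8. *Fix $\mu>1$. If all members of $\mathbf K\subset\mathbf K_\mu$ have the same third moment $\mu_3$, then $r(s,\mathbf K)\le1-\pi^2/s^2+O(s^{-3})$.*

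In particular, the logarithmic loss in (2) is incurred for the pair $\{T_L,T_{1/L}\}$, but for neither member alone.

## APPENDIX

PROOF OF LEMMA 3. Write $g=g_n$. Call a nonnegative function *regular* if its derivative is continuous, nonnegative, nondecreasing and convex. Products of nonnegative, nondecreasing convex functions have the same three properties. So, by the chain rule, compositions of regular functions are regular. The function $G$ is regular on $[0,\infty)$, and $F^{-1}$ is regular on $[0,1/L)$.

Let $V$ be the right side of (5). Then $\varphi=F^{-1}\circ V$ is regular on $[0,H)$. Suppose it is regular on $[0,kH)$, where $k<n$. We have $V'=g$ on $[0,H]$ and $V'(y)=(G\circ\varphi)'(y-H)$ beyond $H$. These agree at $H$, because $G'(0)\varphi'(0)=g$. So $V$, and hence $\varphi$, is regular on $[0,(k+1)H)$. By induction, $\varphi$ is regular on $[0,nH)$.

On the last cell $[(n-1)H,nH)$, the function $\varphi'-\psi'$ is convex, starts at zero and has integral zero. Its initial slope is therefore nonpositive, and it is first nonpositive and then nonnegative. The first fact shows that $\psi'$ is convex and nondecreasing on $[0,nH]$, so its even extension is convex. The second shows that $\varphi\le\psi\le1/L$ on the last cell.

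We have $\psi'(0)=g/2>0$. On the last cell $\psi'$ is linear and positive, with integral at most $1/L$. Hence $\psi'(nH)\le2/(LH)=2/(1+L^2)<1$. This proves the assertions about shape.

For a test pair of the first kind put $y=\vartheta+1/L\in[H,nH]$. Then

$$F(\psi(y))\ge F(\varphi(y))=gH+G(\psi(y-H)),$$

and (3) gives the risk bound. For a pair of the second kind, $y=\vartheta+1/\lambda$ and $z=\lambda-\vartheta$ both lie in $[0,H]$. Since $\psi$ is odd and $1/\lambda\le\lambda\le L$, the right side of (3) is at least

$$F(\psi(y))+F(\psi(z))=g(y+z)=g(\lambda+1/\lambda).\qquad□$$

PROOF OF LEMMA 4. If $\vartheta\ge L$, take $\lambda=L$. If $\vartheta<L$, we shall choose $\lambda$ in the interval

$$J=\left[\max(1,\vartheta),\ \min\big(L,\vartheta+\sqrt{1+\vartheta^2}\big)\right].$$

All these choices give test pairs. For any of them put

$$a=1/\lambda,\quad h=\lambda+a,\quad k=\lambda-a,\quad y_0=\vartheta-\lambda,\quad y_1=\vartheta+a .$$

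Then $|y_0|\le y_1\le nH$.

*Step 1: interpolation.* Let $u(x)=\delta_n(\vartheta+x)-\vartheta$. Since $|\psi|\le1/L$ on $[-nH,nH]$,

$$A=-u(-\lambda)=\lambda+\psi(y_0)>0,\qquad B=u(a)=a-\psi(y_1)\ge0 .$$

Let $\ell$ be the affine function that agrees with $u$ at $-\lambda$ and $a$. Its slope is $b=(A+B)/h\in(0,1]$, and $\ell(0)=-[\lambda\psi(y_1)+a\psi(y_0)]/h\le0$. Hence $B\le ab\le\lambda b\le A$.

Put $Z(x)=(x+\lambda)(x-a)=x^2+kx-1$. For $|\vartheta+x|\le nH$,

$$u(x)=\ell(x)-Z(x)\rho(x),$$

where $\rho(x)$ is the second divided difference of $\psi$ at $y_0,y_1,\vartheta+x$. Since $\psi''$ is nondecreasing, the integral formula for divided differences shows that $\rho$ is nondecreasing.

Write $\rho_0=\rho(-\lambda)$, $\rho_1=\rho(a)$ and $\beta=1-\psi'(y_1)\ge0$. Differentiating at the two nodes gives

$$\beta=b-h\rho_1,\qquad 1-\psi'(y_0)=b+h\rho_0 .$$

Thus $h(\rho_0+\rho_1)=\psi'(y_1)-\psi'(y_0)\ge0$, and

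$$|\rho_0|\le\rho_1\le b/h.\tag{A.1}$$

Let $m$ be the affine function that agrees with $\ell\rho$ at $-\lambda$ and $a$. Its slope is

$$M=(A\rho_0+B\rho_1)/h\in[b\rho_0,\ b\rho_1].$$

For every real $t$,

$$h[m(x)-t\ell(x)]=(a-x)A(t-\rho_0)+(x+\lambda)B(\rho_1-t).\tag{A.2}$$

*Step 2: choice of $\lambda$.* We claim that $\lambda$ can be chosen so that

$$M\ge0,\qquad\text{and}\qquad M=0\ \text{ if }\lambda<L.\tag{A.3}$$

Whenever $y_0\ge0$, convexity of $\psi$ on $[0,nH]$ gives $\rho_0\ge0$, so $M\ge0$. This settles the case $\vartheta\ge L$. It also shows that $M\ge0$ at the left end of $J$ when $1\le\vartheta<L$.

If $\vartheta<1$, the left end of $J$ is $\lambda=1$. There, with $z=|y_0|\le y_1<H$,

$$4M=[1-\psi(y_1)]\psi'(y_1)-[1-\psi(z)]\psi'(z)+(1-b)[\psi(y_1)-\psi(z)].$$

This is nonnegative, because $(1-\psi)\psi'=g_n(1-\psi)/[2(1-L\psi)]$ increases on $[0,H]$.

If the right end of $J$ is less than $L$, then $y_0=-y_1$ there. Hence $\rho_0=-\rho_1$ and $M=(B-A)\rho_1/h\le0$. Since $M$ is continuous in $\lambda$, the largest $\lambda\in J$ with $M\ge0$ satisfies (A.3).

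*Step 3: the polynomial.* Put $d=M/\kappa$ and

$$P=\ell^2-2Zm+dZ^2 .$$

By (A.3), $dk=M$ and $d\ge M/h\ge0$. The cubic coefficient of $P$ is $2dk-2M=0$. The quartic coefficient is $d$, which vanishes if $\lambda<L$. Also $P=u^2$ at the zeros of $Z$. We shall use the bound

$$2B\rho_1+kM\le(2a+k)b\rho_1=b(b-\beta).\tag{A.4}$$

Since $m(0)=B\rho_1-aM$ and $1-ak=a^2$, the quadratic coefficient is

$$\alpha_2=b^2-2B\rho_1-kM-2a^2d\ge b(\beta-2\rho_1/\kappa).$$

If $\mu\ge3$, then $\kappa>1$ and $L^2>3$. Lemma 3 then gives $\beta\ge\frac12$ and $\rho_1=(b-\beta)/h\le\frac14$, so $\alpha_2\ge0$. It remains to prove that $u^2\le P$.

*Step 4: $x=a+\xi$ with $\xi\ge0$.* Monotonicity and concavity of $\delta_n$ give $0\le u\le B+\beta\xi$. Expanding $P$,

$$P-(B+\beta\xi)^2=\xi^2\left[b^2-\beta^2-2B\rho_1-kM+d(\xi+h-k)^2\right].$$

By (A.4), the bracket is at least $\beta(b-\beta)\ge0$.

*Step 5: $-\lambda\le x\le a$.* Here $Z\le0$ and $\rho_0\le\rho\le\rho_1$, and

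$$P-u^2=-2Z(m-\rho\ell)+Z^2(d-\rho^2).$$

Both $a-x$ and $x+\lambda$ are at least $|Z|/h$. Moreover,

$$A(\rho-\rho_0)+B(\rho_1-\rho)\ge|A(\rho-\rho_0)-B(\rho_1-\rho)|=h|b\rho-M| .$$

So (A.2) gives $m-\rho\ell\ge|Z|\,|b\rho-M|/h$. With (A.1) we obtain

$$P-u^2\ge Z^2\Big[\frac{2|b\rho-M|+M}{h}-\rho^2\Big]\ge Z^2\Big[\frac{b|\rho|}{h}-\rho^2\Big]\ge0 .$$

*Step 6: $x=-\lambda-\eta$ with $\eta\ge0$.* Here $u\le-A<0$ and $Z\ge0$.

Suppose first that $\rho_0\ge0$. Monotonicity of $\rho$ gives $u\ge\ell-Z\rho_0$ as long as $\vartheta+x\ge-nH$. This persists further to the left, where $u$ is constant and $\ell-Z\rho_0$ continues to fall. Therefore

$$P-u^2\ge P-(\ell-Z\rho_0)^2=-2Z(m-\rho_0\ell)+Z^2(d-\rho_0^2).$$

The first term is nonnegative by (A.2). So is the second, because $d\ge b\rho_0/h\ge\rho_0^2$.

Suppose next that $\rho_0<0$. Then $y_0<0$, and convexity of $\delta_n$ on $(-\infty,0]$ gives $|u|\le A+(b+h\rho_0)\eta$. Now

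$$P=(A+b\eta)^2+2\eta(\eta+h)(A\rho_0+M\eta)+dZ^2 .$$

Dropping the nonnegative terms that contain $M$ or $d$, we find

$$P-u^2\ge\eta^2|\rho_0|\,(2B-h^2|\rho_0|).$$

Finally, $M\ge0$ and (A.1) give $h^2|\rho_0|\le h^2B\rho_1/A\le B(A+B)/A\le2B$. □

PROOF OF (7). We count the steps of the recursion by an integral, in the manner of de Bruijn (1963). All constants in this proof are absolute. Put

$$t_k=Hz_k,\quad e=g_nH^2,\quad q=L/H,\quad p=1-q,\quad \chi=q-p=\kappa/H .$$

Then $t_n=1/q\in(1,2)$ and $e\le2$. With $\Delta_k=t_k-t_{k-1}$, (4) reads

$$2\Delta_k=e+qt_k^2+pt_{k-1}^2 .$$

Let $Q(t)=e+t^2$. Since $qt_k\le1$ and $pt_{k-1}\le1$, we have $t_k\le2t_k-qt_k^2\le e+3t_{k-1}$. Hence

$$\Delta_k\le Q(t_k)/2\le9Q(t_{k-1}).\tag{A.5}$$

Put $f(t)=(2-\chi t)/Q(t)$ and $\bar t_k=(t_{k-1}+t_k)/2$. The recursion and (A.5) give

$$\Delta_kf(\bar t_k)=1+\frac{\Delta_k^2}{4Q(\bar t_k)}=1+O(\Delta_k).$$

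On $[0,2]$ we have $|f''|\le C/Q^2$. By (A.5), the error of the midpoint rule on $[t_{k-1},t_k]$ is therefore also $O(\Delta_k)$. Summing over $k$,

$$n+O(1)=\int_0^{t_n}f(t)\,dt=\frac2{\sqrt e}\arctan\frac{t_n}{\sqrt e}-\frac\chi2\log\frac{e+t_n^2}{e}.$$

With $N=\pi/\sqrt e>1$, the right side is $N-\chi\log N+O(1)$. Since $0<\chi<1$, it follows that $N\asymp n$, and then that $N=n+\chi\log n+O(1)$. Multiplying by $H$ gives (7). □

PROOF OF THEOREM 7. *Lower bound for $\gamma\ge1$.* If $L>1$ is close enough to $1$, both $T_L$ and $T_{1/L}$ belong to $\mathbf K(\gamma,\nu)$. Apply Theorem 5 to this pair.

*Lower bound for $\gamma<1$.* Let $s$ be large, and put

$$\varepsilon=\frac{\nu-1}{2s^\gamma},\qquad\sigma=\sqrt{1-\varepsilon},\qquad\sqrt g=\frac{\pi}{s(1+\varepsilon/7)}\ge\frac3s .$$

It suffices to show that no odd estimator has maximum risk at most $1-g$. Suppose that one does.

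Starting from $0$, lay down adjacent cells of length $2$ until $s/2$ is reached. Continue with cells of length $2\sigma$ for as long as they fit in $[0,s]$. For a cell $[y,y']$ of the second kind, let $\vartheta$ be its midpoint, $e=\varepsilon/(\sigma y)$ and $e'=\varepsilon/(\sigma y')$. Let $X$ take the values $\sigma$, $-\sigma$, $-\vartheta$ with probabilities

$$\frac{1+e'}2,\qquad\frac{1-e}2,\qquad\frac{\varepsilon}{yy'} .$$

Using $yy'=\vartheta^2-\sigma^2$, we find $EX=0$, $EX^2=1$ and $E|X|^{2+\gamma}\le1+2\varepsilon s^\gamma=\nu$.

Write $v=\psi(y)$ and $u=\psi(y')$, and assume inductively that $v\ge0$. Since $\psi(0)=0$, the risk bound says

$$g\le(1+e')(\sigma u-u^2/2)-(1-e)(\sigma v+v^2/2).$$

The first term must be positive, so we may replace $e'$ by the larger number $e$. This gives

$$g\le\sigma(1+e)(u-v)+2\sigma ev-\tfrac12\left[(1+e)u^2+(1-e)v^2\right].$$

If $u<v$, the right side is at most $2\sigma^2e^2/(1-e)=O(\varepsilon^2/s^2)$, which is less than $g$. So $u\ge v$, and the square bracket is at least $2uv$. Also $\sigma e\le2\varepsilon/s\le\frac23\varepsilon\sqrt g$, whence $2\sigma ev\le\frac23\varepsilon(g+uv)$. Therefore

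$$\frac{\sqrt g\,(u-v)}{g+uv}\ge\frac{\sqrt g\,(1-2\varepsilon/3)}{\sigma(1+e)}\ge\frac{\sigma\sqrt g\,(1+\varepsilon/3)}{1+e}.$$

The left side is the tangent of the increment of $\arctan(\psi/\sqrt g)$ across the cell. That increment is thus at least $\sigma\sqrt g(1+\varepsilon/3)-O(s^{-2})$.

On cells of the first kind use $X=\pm1$. The same argument, with $\sigma=1$ and $\varepsilon=e=e'=0$, gives $u\ge v$ and an increment of at least $\sqrt g-O(s^{-3})$. The induction starts from $\psi(0)=0$.

There are $s/4+O(1)$ cells of the first kind and $s/(4\sigma)+O(1)$ of the second. The total increment is therefore at least

$$\frac\pi2\cdot\frac{1+\varepsilon/6}{1+\varepsilon/7}-O(1/s).$$

Since $s\varepsilon\to\infty$, this exceeds $\pi/2$ for large $s$, a contradiction.

*Upper bound.* By Lyapunov's inequality it suffices to treat $\gamma\le1$. Let $D\ge1$ and $0<\tau\le\frac13$ be constants to be chosen. Let $0<g\le\tau^2$ and $Q=g+\psi^2$. Bickel's rule solves $2\psi'=Q$. We perturb this equation to

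$$2\psi'=Q(1+DQ^{\gamma/2}),\qquad\psi(0)=0,\tag{A.6}$$

and hold $\psi$ constant once it reaches $\pm3\tau$. Given $D$, choose $\tau$ so small that $DQ^{\gamma/2}\le\frac12$ throughout. Where $|\psi|<3\tau$, we then have

$$0<\psi'\le Q,\qquad|\psi''|\le3Q^{3/2}.\tag{A.7}$$

Fix $\vartheta$ with $|\psi(\vartheta)|\le\tau$, and put $\omega=Q(\vartheta)^{1/2}\le\sqrt2\,\tau$. By (A.7), $Q^{-1/2}$ is $1$-Lipschitz. So $Q(\vartheta+x)^{1/2}\le2\omega<3\tau$ whenever $\omega|x|\le\frac12$. Let

$$W(x)=2x[\psi(\vartheta+x)-\psi(\vartheta)]-\psi(\vartheta+x)^2 .$$

For all $x$, with an absolute constant $C$,

$$W(x)\ge2\psi'(\vartheta)x^2-\psi(\vartheta)^2-C\omega^{2+\gamma}(|x|^{2+\gamma}+|x|^\gamma).$$

For $\omega|x|\le\frac12$ this follows from Taylor's formula, whose error is $O(\omega^3|x|^3+\omega^3|x|)$. For $\omega|x|>\frac12$ it follows from $W\ge-1$ and $\psi'(\vartheta)\le\omega^2$.

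The risk equals $EX^2-EW(X)$, and $2\psi'(\vartheta)\le1$. Hence for $K\in\mathbf K(\gamma,\nu)$,

$$R(\delta,\vartheta,K)\le1-2\psi'(\vartheta)+\psi(\vartheta)^2+C(\nu+1)\omega^{2+\gamma}.$$

By (A.6), this is at most $1-g$ once we fix $D\ge C(\nu+1)$. The set $\{|\psi|\le\tau\}$ is a symmetric interval of half-length at least

$$\int_0^\tau\frac{2[1-D(g+t^2)^{\gamma/2}]}{g+t^2}\,dt=\frac\pi{\sqrt g}-\begin{cases}O(g^{(\gamma-1)/2}),&\gamma<1,\\ O(\log(1/g)),&\gamma=1.\end{cases}$$

For large $s$ it contains $[-s,s]$ if we take $\pi/\sqrt g=s+C's^{1-\gamma}$ when $\gamma<1$, or $\pi/\sqrt g=s+C'\log s$ when $\gamma=1$, with $C'$ large. This gives the stated bounds. □

PROOF OF PROPOSITION 8. Repeat the last construction with (A.6) replaced by

$$2\psi'=Q(1-\mu_3\psi/2+DQ),\qquad\psi(0)=0 .$$

Given $D$, choose $\tau$ so small that $(D+|\mu_3|)Q^{1/2}\le\frac14$ throughout. Then (A.7) still holds. Differentiating also gives

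$$\psi''=\psi Q/2+O(Q^2),\qquad\psi'''=O(Q^2).$$

Since $|\mu_3|\le\sqrt\mu$, the constants here depend only on $\mu$, and not on $D$. The same division into $\omega|x|\le\frac12$ and $\omega|x|>\frac12$, with one more term in Taylor's formula, gives

$$W(x)\ge2\psi'x^2+\psi''x^3-\psi^2-2\psi\psi'x-C\omega^4(x^4+x^2),$$

where $\psi$ and its derivatives are evaluated at $\vartheta$. On taking expectations, the terms $\pm\mu_3\psi Q/2$ cancel, and

$$1-R(\delta,\vartheta,K)\ge g+(D-C')\omega^4 ,$$

with $C'$ depending only on $\mu$. Fix $D\ge C'$. The risk is then at most $1-g$ on the interval $\{|\psi|\le\tau\}$, whose length is at least

$$\int_{-\tau}^{\tau}\frac{2[1+\mu_3t/2-D(g+t^2)]}{g+t^2}\,dt=\frac{2\pi}{\sqrt g}-O(1).$$

By translation invariance, the minimax risk on an interval depends only on its length. Taking $\pi/\sqrt g=s+C''$ with $C''$ large completes the proof. □
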